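# Sharp Stopping Times for Bayesian Algorithms in One-Dimensional Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli proved that the expected improvement algorithm based on the Wiener process, stopped when no expected gain exceeds the cost $c$ of an observation, makes $O(c^{-2})$ observations. We find the asymptotic number of observations when the objective function is a path of the Wiener process used as the model. With probability one it is $(P(\log_2L)+o(1))L^2$ as $c\to0$, where $L=\ln(1/c)$ and $P$ is a deterministic periodic function with values in $[4/3,3/2]$ and mean $1/\ln2$. This also gives the leading term of the logarithm of the error. For arbitrary continuous functions we halve Locatelli's bound, and the new constant is the best possible. For his algorithm with unknown variance we reduce the bound from order $c^{-2}$ to the sharp order $c^{-1}$.

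**Key words:** expected improvement, Wiener process, stopping rule, regeneration.

## 1. Introduction

Let $f$ be a continuous function on $[a,b]$. We want to approximate
$$f^*=\max_{x\in[a,b]}f(x)$$
from observations of $f$, each of which costs $c>0$. The one-step Bayesian, or expected improvement, algorithm models $f$ by a Wiener process with parameter $\sigma$ and observes it where the expected increase of the record is largest (see [9], [14]). Locatelli [8] proposed to stop when this increase is at most $c$, and bounded the number of iterations by
$$n^*=\frac{\sigma^2(b-a)}{2\pi c^2}.$$
This order is attained by a constant function, which is very far from a typical path of the model.

Later work on expected improvement gives polynomial error bounds, for functions in the reproducing kernel Hilbert space of the model [1] and for Lipschitz paths of Gaussian processes [12]. When $f$ is drawn from the prior, the bound of [13] on the expected total cost gives $O(1/c)$ observations on average. For Wiener paths, much more is known about other algorithms. Those of Calvin, Hefter and Herzwurm [2] attain any prescribed polynomial rate. That of Grill, Valko and Munos [5] attains accuracy $\varepsilon$ with probability $1-\varepsilon$, using $O(\ln^2(1/\varepsilon))$ observations on average. These are upper bounds, and they do not identify a leading constant.

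Our main result, Theorem 2, is an almost sure asymptotic equivalent for the stopping time of Locatelli's algorithm itself, applied to a Wiener path with the correct $\sigma$. Section 2 states it, together with the sharp form of the worst-case bound $n^*$. Section 3 treats the worst case when $\sigma^2$ has a prior distribution. The proof of Theorem 2 is in the appendix.

Several tools are borrowed. Integrals of the inverse square of $f^*-f$ are used to count observations in [2], and the decomposition of the path at its maximum is used in [5]. Comparisons of the expected gain with the error, and of the sum of the gains with the increase of the record, appear in [1] and [13]. Our regeneration argument combines Nummelin's splitting [10] with regeneration times that are not stopping times, as in [11].

## 2. The Stopping Time for a Given $\sigma^2$

The algorithm starts by observing $a$ and $b$. We use the following notation:

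- at iteration $n\ge2$ there are $n$ observations, $f_n^*$ is the largest of them (the record), and $g_n=f^*-f_n^*$ is the error;
- a *cell* is a closed interval between two points that are consecutive observation points at some iteration;
- on a cell $[l,r]$ of iteration $n$, the conditional mean $\mu$ is the linear interpolant of $f(l)$ and $f(r)$, and the conditional variance is $v^2(x)=\sigma^2(x-l)(r-x)/(r-l)$;
- $\Psi(z)=\varphi(z)-z(1-\Phi(z))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

The function $\Psi(z)=\int_z^\infty(1-\Phi)$ is decreasing and log-concave. It satisfies $\Psi(z)\le e^{-z^2/2}$ for $z\ge0$, and $\ln\Psi(z)\sim-z^2/2$ as $z\to\infty$. The expected gain is
$$T_n(x)=v(x)\,\Psi\!\left(\frac{f_n^*-\mu(x)}{v(x)}\right),$$
with value $0$ at observed points.

The next observation is made at the leftmost maximizer $y_n$ of $T_n$. We write $\eta_n=T_n(y_n)$, and $I_n$ for the cell that $y_n$ splits. We let the algorithm run forever, so that the cells form a binary tree. The stopping rule of [8] then uses
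$$N(c)=\min\{n\ge2:\eta_n\le c\}$$
observations.

We begin with the position of a new point in its cell. Part (i) below sharpens Lemma 1 of [8], and part (ii) is Lemma 2 of [8].

**LEMMA 1.** *Let $[l,r]$ be a cell of iteration $n$, and put $h=r-l$, $d_1=f_n^*-f(l)$, $d_2=f_n^*-f(r)$. Then $T_n$ has a unique maximizer $y=l+sh$ in the cell, and:*

(i) $\min\{y-l,r-y\}\ge4\pi T_n(y)^2/\sigma^2$;

(ii) $|s-\tfrac12|\le\dfrac{|d_1-d_2|}{2(d_1+d_2)}$ *if $d_1+d_2>0$;*

(iii) $\min\{s,1-s\}\ge\left[C_0\left(1+\dfrac{(d_1-d_2)^2}{\sigma^2h}\right)\right]^{-1}$, *where $C_0\ge1$ is an absolute constant.*

*Proof.* Write $s=(1+\tanh u)/2$. Then
$$T_n=\frac{\sigma\sqrt h}{2\cosh u}\,\Psi(z),\qquad z=z(u)=\frac{d_1e^{-u}+d_2e^{u}}{\sigma\sqrt h}.$$
Since $z$ is convex, $\ln T_n$ is strictly concave in $u$, and it tends to $-\infty$ at both ends. Its unique maximizer satisfies
$$\tanh u=-\lambda(z)\,z'(u),\qquad\lambda=\frac{1-\Phi}{\Psi}.\tag{1}$$
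As $|z'|\le z$, we have $|\tanh u|\le z\lambda(z)$. If $\delta=\min\{y-l,r-y\}$, then $v^2(y)=\sigma^2\delta(1+|\tanh u|)/2$. Hence
$$T_n(y)^2\le\frac{\sigma^2\delta}{2}\,\Psi(z)\big[\Psi(z)+z(1-\Phi(z))\big]=\frac{\sigma^2\delta}{2}\,\Psi(z)\varphi(z)\le\frac{\sigma^2\delta}{4\pi},\tag{2}$$
which is (i).

By symmetry assume $d_1\ge d_2$. Then (1) forces $u\ge0$ and $z'(u)\le0$, that is, $d_2e^{2u}\le d_1$. This gives (ii).

If $u\ge1$, it also gives $d_1\le2(d_1-d_2)$, and so $z\le4(d_1-d_2)e^{-u}/(\sigma\sqrt h)$. On the other hand, $z\lambda(z)\ge\tanh1$ bounds $z$ below by a positive absolute constant. Since $1-s=(1+e^{2u})^{-1}$, (iii) follows. □

By (i), $\eta_n\to0$. In a cell that was never split, the gain would stay bounded away from zero, because $f$ is bounded. We thus recover the known facts that every cell is split, the observation points are dense, and $g_n\to0$.

**THEOREM 1.** *For every continuous $f$ and every $c>0$,*
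$$N(c)\le\max\{2,\lceil n^*/2\rceil\}.$$
*Equality holds for constant $f$ whenever $2^k<n^*/2\le2^k+1$ for an integer $k\ge1$.*

*Proof.* Suppose $N(c)>2$, and apply Lemma 1(i) to the more recent endpoint of each of the $N(c)-1$ final cells. Each cell is longer than $4\pi c^2/\sigma^2$, so $N(c)-1<n^*/2$.

For constant $f$, cells are bisected as long as their length exceeds $8\pi c^2/\sigma^2$. If $n^*/2>2^k$, this produces at least $2^k$ cells. □

On the paths of the model the algorithm stops much earlier.

**THEOREM 2.** *There is a deterministic continuous function $P$ of period $1$, independent of $a$, $b$ and $\sigma$, with*
$$\frac43\le P\le\frac32,\qquad\int_0^1P(s)\,ds=\frac1{\ln2},$$
*and with the following property. Let $f$ be a Wiener process on $[a,b]$ with the parameter $\sigma$ used by the algorithm, and let $L=\ln(\sigma\sqrt{b-a}/c)$. Then, almost surely,*
$$N(c)=\big(P(\log_2L)+o(1)\big)L^2\qquad\text{as }c\to0.$$

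*Proof.* See Appendix A. □

Since $P$ is continuous and periodic, $L$ may be replaced by $\ln(1/c)$.

The formula can be understood as follows, for $\sigma=1$. At depth $\Delta$ below the maximum, a cell is split until its length falls under about $2\Delta^2/\ln(\Delta/c)$. A mesh with exactly these lengths would have about $L^2$ points. The algorithm nearly bisects such cells, so it overshoots by a factor between $1$ and $2$, and $P$ is the average of this factor.

Two things must be proved to justify this picture. Few observations may be spent while the record lags behind $f^*$. Also, the distribution of the overshoot must stabilize, although the mesh depends on the path.

**COROLLARY 1.** *Under the hypotheses of Theorem 2, almost surely, the loss at stopping is*
$$g_{N(c)}+cN(c)=\big(P(\log_2L)+o(1)\big)\,cL^2.$$
*Moreover, $\Lambda_n=\ln(1/g_n)$ satisfies $n=(P(\log_2\Lambda_n)+o(1))\Lambda_n^2$. In particular,*
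$$\sqrt{\frac23}\le\liminf_{n\to\infty}\frac{\ln(1/g_n)}{\sqrt n}\le\limsup_{n\to\infty}\frac{\ln(1/g_n)}{\sqrt n}\le\sqrt{\frac34}.$$

*Proof.* See the end of Appendix A. □

## 3. The Case of an Unknown $\sigma^2$

In the second algorithm of [8], after $j\ge0$ interior observations, the posterior law of $s_j/\sigma^2$ is $\chi^2$ with $j+2$ degrees of freedom. Here $s_j>0$ is computed from the data, and its formula will not be needed. Let $G_j(x)$ be the posterior mean of the expected gain, divided by $\sqrt{s_j}$. The algorithm observes a maximizer of $G_j$, and stops when $\max G_j\le c$.

Let $N'(c)$ be the number of interior observations. Theorem 2 of [8] bounds it by a multiple of $(b-a)/c^2$. The true worst-case order is the square root of this.

**THEOREM 3.** *For every continuous $f$ and all $s_0,c>0$,*
$$N'(c)\le1+\frac1c\sqrt{\frac{b-a}{2\pi}}.$$
*For constant $f$ we have $N'(c)\ge\frac1{2c}\sqrt{\frac{b-a}{2\pi}}-2$.*

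*Proof.* Let $Y=\xi/\chi$, where $\xi$ is standard normal and $\chi^2$ is an independent chi-square variable with $j+2$ degrees of freedom. Put $\psi(z)=E(Y-z)^+$. With $v$ computed for $\sigma=1$ and $d$ the record minus $\mu$, we have $G_j=v\,\psi\big(d/(v\sqrt{s_j})\big)$. Since $E\chi^2=j+2$, and $E\chi^{-2}=1/j$ for $j\ge1$, Jensen's inequality gives
$$\frac1{2\pi(j+2)}\le\psi(0)^2=\frac{(E\chi^{-1})^2}{2\pi}\le\frac1{2\pi j}.$$

Equation (1) holds at any maximizer of $G_j$, with $\lambda(z)=\Pr(Y>z)/\psi(z)$. If $\delta$ is the distance of this maximizer from the earlier points, then as in (2),
$$\max G_j^2\le\frac\delta2\,\psi(z)\,E[Y;Y>z]\le\frac\delta2\,\psi(0)^2.$$
Thus $\delta\ge4\pi c^2j$ for $j<N'(c)$. These bounds increase with $j$, so the final cell to the right of the point chosen at step $j$ has length at least $4\pi c^2j$. Summing gives $2\pi c^2N'(N'-1)\le b-a$, and the upper bound follows.

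For constant $f$, the midpoint of the longest final cell gives $c^2\ge(b-a)/[8\pi(N'+1)(N'+2)]$. □

## 4. Conclusion

The bound of order $c^{-2}$ in [8] describes the worst case, where the best constant is half of the original one. On almost every path of the model, the same algorithm stops after between $(4/3-o(1))\ln^2(1/c)$ and $(3/2+o(1))\ln^2(1/c)$ observations, and the leading term does not depend on the path.

Some questions remain. Formula (10) expresses $P$ as an explicit function averaged against a measure $\nu$. We construct $\nu$ but do not have it in closed form, and we have not decided whether $P$ is constant. If $N(c)/L^2$ has a limit, that limit is $1/\ln2$. Theorem 2 is an almost sure statement for the correct value of $\sigma$. It does not assert convergence of expectations, and it does not cover an estimated $\sigma$.

## Appendix

### A. Proof of Theorem 2

By scaling we take $[a,b]=[0,1]$ and $\sigma=1$, so that $L=\ln(1/c)$. Given the observations at iteration $n$, the pieces of $f$ on the cells are independent Brownian bridges. By Lemma 1(i), for $c<1$ all cells up to iteration $N(c)$ have length at least $c^2$.

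In this section $C$ is a finite constant that may change from line to line. Both $C$ and the meaning of "small $c$" may depend on the path.

Let $x^*$ be the almost surely unique maximizer of $f$, and put $\Delta=f^*-f$ and $\ell(t)=\ln(e/t)$. For an interval $I\subset[0,1]$, let $\operatorname{osc}(I)$ be the oscillation of $f$ on $I$, and put
$$m(I)=\min_I\Delta,\qquad\zeta(I)=\frac{m(I)}{\sqrt{|I|}}.$$
We say that $I$ has *scale* $k$ if $2^{-k-1}<|I|\le2^{-k}$. Finally, let
$$Z_k=\sup\left\{\frac{\Delta(l)+\Delta(r)}{\sqrt{r-l}}:\ [l,r]\ni x^*\text{ has scale }k\right\},\qquad\beta(z)=1+\log_2\big(C_0(1+z^2)\big).$$

We need four lemmas. The first concerns the path alone.

**LEMMA 2.** *There is a deterministic $M\ge1$ such that, almost surely:*

(a) $J(t):=\int_{\{\Delta>t\}}\Delta^{-2}dx\sim4\ln(1/t)$ *and* $\int_0^1\min\{\Delta^{-2},t^{-2}\}\,dx=O(\ln(1/t))$ *as $t\to0$;*

(b) $\operatorname{osc}(I)\le C\sqrt{|I|}\,\big[\ell(|I|)(1+\zeta(I))\big]^{1/100}$ *for all intervals $I$;*

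(c) $\sum_{k\ge0}(k+1)^{-1.1}/\Psi(Z_k)<\infty$;

(d) $\sum_{j<k}\beta(Z_j)\mathbf 1\{Z_j>M\}\le k/2$ *for all large $k$.*

*Proof.* Given $x^*$, the two pieces of $\Delta$ starting from $x^*$ are independent Brownian meanders [3]. The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process [6]. We may therefore suppose that $x^*\in(0,1)$ is fixed and that $\Delta(x^*+t)=|X(t)|$, where $X$ is a two-sided Brownian motion in $\mathbb R^3$ with $X(0)=0$. By transience, extending $t$ to all of $\mathbb R$ does not affect (a), (c) or (d). We use the standard fact that Brownian scaling by a fixed factor other than $1$ is ergodic.

(a) The expected occupation measure of $|X|$ is $2r\,dr$ on each side of $0$. Hence the variables
$$\int|X(t)|^{-2}\,\mathbf 1\{e^{-k-1}<|X(t)|\le e^{-k}\}\,dt$$
form a stationary ergodic sequence with mean $4$. This gives the first claim. The second follows from $|\{\Delta\le t\}|\le\sum_{j\ge0}t^2e^{-2j}J(te^{-j-1})$.

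(b) Let $\epsilon=1/500$. The Hölder seminorms of exponent $\frac12-\epsilon$ of $t\mapsto2^{j/2}X(2^{-j}t)$ on $[-1,1]$ are identically distributed and have all moments. By Borel–Cantelli they are at most $C(1+j)^\epsilon$. If $h=|I|$ and $\rho=\max_{x\in I}|x-x^*|$, we obtain
$$\operatorname{osc}(I)\le C\sqrt h\,\big(\ell(h)\rho/h\big)^\epsilon.$$
The Dvoretzky–Erdős test [4], after time inversion, gives $|X(t)|\ge\sqrt{|t|}/(C\ell(|t|)^2)$ for $0<|t|\le1$. If $\rho\ge2h$, it follows that $m(I)\ge\sqrt{\rho/2}/(C\ell(h)^2)$. In all cases $\rho/h\le2+C\zeta(I)^2\ell(h)^4$, and (b) follows.

(c), (d) The sequence $(Z_k)$ is stationary and ergodic. The variable $Z_0$ is the supremum of
$$\frac{e\cdot X(-p)+e'\cdot X(q)}{\sqrt{p+q}}$$
over unit vectors $e,e'$ and over $p,q\ge0$ with $\frac12<p+q\le1$. This is an almost surely bounded centered Gaussian process of variance $1$. The Borell–TIS inequality (see [7]) gives $EZ_0<\infty$ and $\Pr(Z_0>EZ_0+t)\le e^{-t^2/2}$.

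Therefore $E\Psi(Z_0)^{-0.95}<\infty$, and $\sum_k[(k+1)^{-1.1}/\Psi(Z_k)]^{0.95}$ has finite mean. This implies (c). For (d), choose $M$ with $E[\beta(Z_0);Z_0>M]<1/2$ and apply the ergodic theorem. □

The *phase* of iteration $n$ is the scale of its leftmost cell containing $x^*$. It is nondecreasing in $n$ and tends to infinity. In phase $k$, the endpoints and the midpoint of this cell give
$$g_n\le Z_k2^{-k/2},\qquad\eta_n\ge\tfrac13\,2^{-k/2}\Psi(Z_k).\tag{3}$$
By Lemma 2(c),
$$1/\Psi(Z_k)\le C(k+1)^{1.1},\qquad Z_k\le C\sqrt{\ln(k+2)}.\tag{4}$$

**LEMMA 3.** *Almost surely, $g_n\le Ct\,\ell(t)^{3/2}$ whenever $\eta_n\le t\le1$.*

*Proof.* In phase $k$, (3) and (4) give both $g_n\le C(k+1)^{3/2}\eta_n$ and $g_n\le C2^{-k/4}$. Use the first bound if $k\le4\log_2(1/t)$, and the second otherwise. □

Put $K=L^{1/4}$. We call an iteration $n<N(c)$ *exceptional* if $\zeta(I_n)\le K$ or $g_n>\sqrt{|I_n|}$.

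**LEMMA 4.** *Almost surely, the number of exceptional iterations is $O(L^{1.85})$.*

*Proof.* *Step 1: cells near the maximum.* We show that, for small $c$ and all $K'\ge1$,
$$\#\{\text{cells }I:\ |I|\ge c^2,\ \zeta(I)\le K'\}\le CK'^3L^{1.1}.\tag{5}$$
By Lemma 2(b), these cells have $\operatorname{osc}(I)\le\Omega\sqrt{|I|}$, where $\Omega=C(LK')^{1/100}\ge1$. Those of scale $k$ lie in the set $\{\Delta\le(K'+\Omega)2^{-k/2}\}$.

By Lemma 1(iii), a child of such a cell has at most the fraction $1-1/(2C_0\Omega^2)$ of its length. So an unobserved point lies in at most $C\Omega^2$ of these cells of any one scale. Their total number is therefore at most
$$C\Omega^2\sum_{k:\,2^{-k}\ge c^2}2^k\,\big|\{\Delta\le(K'+\Omega)2^{-k/2}\}\big|\le C\Omega^2(K'+\Omega)^2\int_0^1\min\{\Delta^{-2},c^{-2}\}\,dx.$$
Lemma 2(a) gives (5). Taking $K'=K$ bounds the number of exceptional iterations of the first kind by $CL^{1.85}$.

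*Step 2: a rough bound on $N(c)$.* Let $n<N(c)$, $v_n=v(y_n)$ and $z_n=(f_n^*-\mu(y_n))/v_n$. From $c<\eta_n\le e^{-z_n^2/2}$ we get $z_n\le\sqrt{2L}$. Lemma 3 with $t=\sqrt{|I_n|}$ gives
$$m(I_n)\le g_n+z_nv_n\le CL^{3/2}\sqrt{|I_n|}.$$
By (5), $N(c)\le L^6$ for small $c$.

*Step 3: a lagging record.* Let $\xi_n=f_{n+1}^*-f_n^*$. Its conditional mean at iteration $n$ is $\eta_n$. Its conditional second moment is
$$2v_n^2\int_{z_n}^\infty\Psi\le2v_n\eta_n,$$
because $-\Psi'/\Psi\ge\lambda(0)>1$ on $[0,\infty)$. If $v_n\le w$, the conditional mean of $e^{-\xi_n/(2w)}$ is thus at most $1-\eta_n/(4w)$. For fixed $w>0$ and $i\ge2$, it follows that
$$\exp\sum_{n=i}^{j-1}\mathbf 1\{v_n\le w\}\Big(\frac{\eta_n}{4w}-\frac{\xi_n}{2w}\Big),\qquad j\ge i,$$
is a positive supermartingale starting from $1$.

Take $w=w_k=2^{-k/2}\ln k$, with $k\ge2$. The probability that the supermartingale ever exceeds $(ik)^2$ is at most $(ik)^{-2}$. By Borel–Cantelli, almost surely, for all large $k$ and all $i$,
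$$\sum_{n\ge i}\eta_n\mathbf 1\{v_n\le w_k\}\le2g_i+8w_k\ln(ik).\tag{6}$$

For large $k$, (3) and (4) give $g_n\le w_k$ throughout phase $k$. The finitely many other phases contain finitely many iterations. Suppose that phase $k$, with $k$ large, contains an iteration $n<N(c)$ with $g_n>\sqrt{|I_n|}$. Then $v_n\le w_k$ and $c<w_k$, so $k\le4L$ for small $c$.

Apply (6) with $i$ equal to the first iteration of this phase, so that $i\le L^6$ and $g_i\le w_k$. By (3), the phase contains at most $C(\ln L)^2/\Psi(Z_k)$ such iterations. By Lemma 2(c), the sum over $k\le4L$ is $O(L^{1.1}\ln^2L)$. □

Now let $x\ne x^*$ be a point that is never observed. Let $I^j(x)$ be the cell of generation $j$ containing it, where $[0,1]$ has generation $0$. When these cells are split, $d_1$ and $d_2$ tend to $\Delta(x)>0$, while $|d_1-d_2|\le C|I^j(x)|^{1/3}$. By Lemma 1(ii), the splitting fractions tend to $1/2$. The lengths then decrease geometrically, so the deviations from $1/2$ are summable. We can therefore define
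$$H(x)=\lim_{j\to\infty}2^j|I^j(x)|\in(0,\infty),\qquad\theta(x)=\log_2\frac{H(x)}{2\Delta(x)^2}\bmod1.$$
We regard $\theta(x)$ as a point of the circle $\mathbb T=\mathbb R/\mathbb Z$.

**LEMMA 5.** *There is a deterministic probability measure $\nu$ on $\mathbb T$ such that, almost surely, for every continuous function $\chi$ on $\mathbb T$,*
$$\lim_{t\to0}\frac1{\ln(1/t)}\int_{\{\Delta>t\}}\frac{\chi(\theta(x))}{\Delta(x)^2}\,dx=4\int\chi\,d\nu.$$

*Proof.* See Appendix B. □

*Proof of Theorem 2.* *Step 1: deep cells.* Call a cell $I$ of iteration $n$ *deep* if
$$\zeta(I)\ge K,\qquad m(I)\ge c,\qquad g_n\le m(I)/K.$$
This property persists at later iterations and passes to all descendants. The first two conditions give $\ell(|I|)\le1+2L+2\ln\zeta(I)\le5\zeta(I)^4$. For small $c$, Lemma 2(b) then yields
$$\operatorname{osc}(I)\le m(I)\,\zeta(I)^{-1/2}.\tag{7}$$

Below, $o(1)$ refers to $c\to0$ and is uniform over cells and points. Let $I$ be deep and $x\in I$. Throughout $I$ we have $f_n^*-\mu=(1+o(1))\Delta(x)$, and the largest value of $v$ is $\sqrt{|I|}/2$. The quantity $v\Psi(d/v)$ increases with $v$ and decreases with $d$, and $\ln(\Psi(z)/z)\sim-z^2/2$. Hence
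$$\ln\max_IT_n=\ln\Delta(x)-(1+o(1))\frac{2\Delta(x)^2}{|I|}.\tag{8}$$

By (7) and Lemma 1(ii), a deep cell is split at a fraction within $\zeta(I)^{-1/2}$ of $1/2$. Along its descendants, $\zeta$ thus grows by a factor of at least $\sqrt{3/2}$ per generation, and the deviations from $1/2$ sum to $O(K^{-1/2})$. Consequently
$$2^j|I^j(x)|=(1+o(1))H(x)\quad\text{if }I^j(x)\text{ is deep at some iteration.}\tag{9}$$

*Step 2: reduction to an integral.* For $t>0$ let $D(t)=2^{\lceil\log_2t\rceil}$ and
$$F(\theta,t)=\frac{D(2^\theta t)}{2^{\theta+1}}.$$
The function $F$ has period $1$ in $\theta$, and $F(\theta,t)\le t$. For $0<\alpha\le2$ put
$$S_\alpha=\int_{\{\Delta>c\}}F\big(\theta(x),\alpha\ln(\Delta(x)/c)\big)\frac{dx}{\Delta(x)^2}.$$
Let $I(x)$ be the cell of iteration $N(c)$ containing $x$, so that $N(c)-1=\int_0^1dx/|I(x)|$. Let $G$ be the union of those final cells whose parent was split at a nonexceptional iteration. By Lemma 4, only $o(L^2)$ final cells lie outside $G$.

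Take $x\in G$ with $I(x)=I^j(x)$. The parent of $I(x)$ was deep when it was split, and its gain then exceeded $c$. The cell $I(x)$ is deep at iteration $N(c)$, and its gain is at most $c$. By (8) and (9),
$$(1-o(1))\,2^{j-1}\le\frac{H(x)\ln(\Delta(x)/c)}{2\Delta(x)^2}\le(1+o(1))\,2^j.$$
Call the middle term $t$, and fix $\delta\in(0,1)$. For small $c$ we get $D((1-\delta)t)\le2^j\le D((1+\delta)t)$. By (9), up to factors $1+o(1)$, the quantity $1/|I(x)|$ lies between the integrands of $S_{1-\delta}$ and $S_{1+\delta}$.

It remains to see that the complement of $G$ contributes $o(L^2)$ to $S_\alpha$. The set $\{c<\Delta\le ce^{9K^2}\}$ contributes at most $18K^2J(c)=O(L^{3/2})$. So suppose $\Delta(x)>ce^{9K^2}$, and write $I=I(x)$.

If $\zeta(I)<K$, then Lemma 2(b) gives $\Delta\le2K\sqrt{|I|}$ on $I$. The gain at the midpoint is then at least $\Delta(x)\Psi(4K)/(4K)$. This exceeds $c$ for small $c$, contrary to the stopping rule.

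Thus $\zeta(I)\ge K$, and $m(I)\ge c$ because $|I|\ge c^2$. By (7), $m(I)\ge\Delta(x)/2$, and Lemma 3 shows that $I$ is deep. By (8), the integrand of $S_\alpha$ at $x$ is at most $6/|I|$. Each of the $o(L^2)$ cells outside $G$ therefore contributes at most $6$ through such points. We have proved that
$$(1-o(1))S_{1-\delta}-o(L^2)\le N(c)\le(1+o(1))S_{1+\delta}+o(L^2).$$

*Step 3: evaluation of the integral.* Let $\pi_L$ be the image of the measure $L^{-1}\Delta^{-2}dx$ on $\{\Delta>c\}$ under the map
$$x\mapsto(\theta,u)=\big(\theta(x),\,L^{-1}\ln(\Delta(x)/c)\big).$$
For small $c$ it is a measure on $\mathbb T\times[0,2]$. For continuous $\chi$ and $u_0\ge0$, Lemma 5 gives
$$\int\chi(\theta)\mathbf 1\{u>u_0\}\,d\pi_L\to4(1-u_0)^+\int\chi\,d\nu.$$
So $\pi_L$ converges weakly to $4\,\nu\otimes\mathrm{Leb}_{[0,1]}$. From the definition of $F$,
$$\frac{S_\alpha}{L^2}=\alpha\int F\big(\theta+\log_2(\alpha L),u\big)\,d\pi_L.$$
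Set $F(\theta,0)=0$. Then $F$ is bounded on $\mathbb T\times[0,2]$, and its discontinuities form a null set for every rotation of the limit measure. Along any sequence $c\to0$ with $\log_2L\to s$ in $\mathbb T$, we conclude that $S_\alpha/L^2\to\alpha P(s+\log_2\alpha)$, where
$$P(s)=\int_{\mathbb T}Q(s+\theta)\,\nu(d\theta),\qquad Q(s)=4\int_0^1F(s,u)\,du.\tag{10}$$

For $1\le t\le2$ we have $\int_0^tD=\frac23+2(t-1)$. Hence
$$Q(s)=4\cdot2^{-s}-\tfrac83\cdot4^{-s},\qquad0\le s\le1.$$
This function has its minimum $4/3$ at $s=0$ and $s=1$, its maximum $3/2$ at $2^s=4/3$, and integral $1/\ln2$. So $P$ is continuous and has the stated bounds and mean.

Letting $\delta\to0$ in Step 2 gives $N(c)/L^2\to P(s)$ along every such sequence. The theorem follows from the compactness of $\mathbb T$. □

*Proof of Corollary 1.* Lemma 3 gives $g_{N(c)}\le CcL^{3/2}$, which proves the first claim.

At iteration $N(c)$, take a cell with the record at one endpoint. Let $h\ge c^2$ be its length, and $d\ge0$ the difference of its endpoint values. By the law of the maximum of a Brownian bridge, the conditional probability that $g_{N(c)}\le t$ is at most $1-e^{-2t(t+d)/h}$. For $t=cL^{-3}$ and $d\le L\sqrt h$, this is at most $4L^{-2}$.

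By Lévy's modulus of continuity, $d\le L\sqrt h$ for all small $c$. Borel–Cantelli along $c=e^{-k}$, together with the upper bound, gives $\ln(1/g_{N(e^{-k})})=k+O(\ln k)$.

For $N(e^{-k})\le n<N(e^{-k-1})$, monotonicity now gives $\Lambda_n=k+O(\ln k)$, while Theorem 2 gives $n=(P(\log_2k)+o(1))k^2$. The remaining claims follow. □

### B. Proof of Lemma 5

We construct nested cells $W_1\supset W_2\supset\cdots$ on which the algorithm starts afresh, each time with the same law for the rescaled path.

Attach to the nodes of the binary tree independent uniform marks in $[0,1]$, independent of $f$. They do not affect the algorithm. Let $\mathcal F_n$ be generated by the observations at iteration $n$ and the marks of the cells already split. These $\sigma$-fields together generate $f$ and all the marks.

Let $\mathcal G_n$ be generated by $\mathcal F_n$ and the values of $f$ outside the interior of $I_n$. Given $\mathcal G_n$, the path on $I_n$ is a Brownian bridge, and the marks of $I_n$ and its descendants are still independent and uniform.

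*Step 1: successful iterations.* Write $I_n=[l,r]$ and $y=y_n$, and let $h,d_1,d_2$ be as in Lemma 1. Put
$$V=[l,y],\qquad W=[y,r],\qquad q=|W|,\qquad Y(t)=\frac{f(y+tq)-f(r)}{\sqrt q},\qquad\omega=Y(0).$$
We call $W$ the *window* of iteration $n$, and we include in $Y$ the marks of $W$ and its descendants. Let $y'$ be the first interior point chosen by the algorithm when it is run on $W$ alone. Its relative position in $W$ depends only on $\omega$.

Let $A_1=M\sqrt{C_0(1+M^2)}\ge M$. Deterministic constants $A_2\ge A_1+1$ and $p_1>0$, and a function $\rho$, are specified below. Iteration $n$ is *successful* if the following four conditions hold.

1. $d_1,d_2\le M\sqrt h$, and $f\le f(r)+A_1\sqrt q$ outside the interior of $I_n$.
2. $A_1<\omega<A_1+1$, and $f\le f(r)+A_2\sqrt q$ on $V$. Moreover, the algorithm run on $I_n$ alone, from the points $l,y,r$, finds no value above $f(y)$ before it first splits $W$.
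3. The mark of $I_n$ is at most $p_1/\rho(\omega)$.
4. $f(y')>f(r)+(A_2+1)\sqrt q$.

Condition 1 is $\mathcal G_n$-measurable. Condition 2 depends only on $f(r)$ and on the path on $V$.

We define $\rho(\omega)$ as the conditional Gaussian density of $\omega$ given $\mathcal G_n$, multiplied by the conditional probability of condition 2 given $\mathcal G_n$ and $\omega$. By scaling, it is a function of $\omega$, $d_1/\sqrt h$ and $d_2/\sqrt h$ only. We claim that $A_2$ and $p_1$ can be chosen so that, under condition 1, $\rho\ge p_1$ on $(A_1,A_1+1)$.

By Lemma 1(iii), $q/h$ and $|V|/h$ are bounded below. So $\omega$ has bounded mean, and its variance $|V|/h\le1$ is bounded below. Its density on $(A_1,A_1+1)$ is therefore bounded below.

Fix $\omega$ in this interval, and consider the run on $I_n$. While the record is $f(y)$ and $W$ is unsplit, the gain at the midpoint of $W$ is at least $\frac12\sqrt q\,\Psi(A_1+1)$. By Lemma 1(i), at most a deterministic number $N_0$ of points can be chosen in $V$ during this time. Each of them fails to improve the record with conditional probability at least $1/2$. So the last part of condition 2 has probability at least $2^{-N_0}$.

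The bridge on $V$ exceeds $f(y)+t\sqrt h$ with probability at most $e^{-2t^2}$. We can thus choose $A_2$ so that the bound on $V$ fails with probability at most $2^{-N_0-1}$. This proves the claim.

Condition 3 now makes $\omega$ uniform on $(A_1,A_1+1)$. Given $\mathcal G_n$ and $\omega$, the paths on $V$ and $W$ are independent bridges, and condition 4 concerns only $Y$. Hence there are a constant $p_0>0$ and a fixed probability law $\Pi$ such that
$$\Pr(n\text{ is successful},\ Y\in\cdot\mid\mathcal G_n)=p_0\,\mathbf 1\{\text{condition 1 holds}\}\,\Pi(\cdot).\tag{11}$$
Explicitly, $\Pi$ is the law of a Brownian bridge from a uniform point of $(A_1,A_1+1)$ to $0$, conditioned on condition 4, with independent marks.

*Step 2: the algorithm restarts in a successful window.* Let $n$ be successful. Then $f(y)$ is a new record, and no value outside $I_n$ exceeds it. The later points in $I_n$ therefore follow the run on $I_n$ alone. By condition 2, the record is still $f(y)$ when $W$ is split, so $W$ is split at $y'$.

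By conditions 1, 2 and 4, the value $f(y')$ exceeds every value outside $W$ by more than $\sqrt q$. Thus the points chosen in $W$ are exactly those of the run on $W$ alone, and
$$\Delta>\sqrt{|W|}\quad\text{outside }W.\tag{12}$$

The later successful iterations correspond exactly to the successful iterations of the run on $W$. Indeed, a success improves the record, so a later one must split a cell contained in $W$. The iteration that splits $W$ itself fails condition 1 in both runs, because $\omega>M$. For a proper subcell of $W$, the point $y'$ is not interior to it. Hence the values outside $W$ are irrelevant to condition 1, and the other conditions are local.

*Step 3: renewal structure.* Fix $i\ge2$. Let $n_1<n_2<\cdots$ be the successful iterations from $i$ on, with windows $W_j$ and rescaled marked paths $Y_j$. At this stage there may be finitely many of them, or none.

If $n'<n$ are both successful, then $I_n$ is a proper subcell of the window of $n'$. On the $\mathcal F_n$-measurable event that this inclusion holds, the success of $n'$ is $\mathcal G_n$-measurable. To see this, note that conditions 1–3 for $n'$ use no value of $f$ inside its window. When they hold, the point $y'$ of $n'$ is the point that split the window, and it has already been observed.

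It follows that $\{n_j=n\}$ is the intersection of $\{n\text{ is successful}\}$ with an event of $\mathcal G_n$. On it, $W_1,\dots,W_j$ agree with $\mathcal G_n$-measurable intervals. By (11), given $n_j<\infty$, the path $Y_j$ has law $\Pi$ and is independent of $\mathcal F_{n_j}$ and $W_1,\dots,W_j$.

By Step 2, both $Y_{j+1}$ and
$$\tau_j=\ln\big(|W_j|/|W_{j+1}|\big)$$
are fixed measurable functions of $Y_j$. We put $\tau_j=\infty$ if there is no further success. Thus the numbers $\ln(1/|W_j|)$ form a delayed renewal process, possibly terminating.

Let $\bar\tau\in(0,\infty]$ be the mean increment. Let $R(t)$ be the expected number of renewals in $[0,t]$ for the process started at $0$. Neither depends on $i$. By the elementary renewal theorem, $R(t)/t\to1/\bar\tau$.

*Step 4: successes occur with positive frequency.* Let $0=k_0<k_1<\cdots$ be the phases that occur. Lemma 1(iii) gives $k_{j+1}-k_j\le\beta(Z_{k_j})$, and so $k\le\sum_{k_j<k}\beta(Z_{k_j})$. By Lemma 2(d), for large $k$, at least $k/(2\beta(M))$ of the phases $k_j<k$ have $Z_{k_j}\le M$.

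Each such phase ends with the splitting of a cell $[l,r]\ni x^*$ that satisfies $\Delta(l)+\Delta(r)\le M\sqrt h$. At that iteration $q\ge h/(C_0(1+M^2))$, and condition 1 holds by the choice of $A_1$. So there is a deterministic $\kappa>0$ such that, almost surely for large $t$, at least $\kappa t$ iterations $n\ge i$ satisfy condition 1 and have $q\ge e^{-t}$.

Let $\mathcal E\in\mathcal F_i$, and let $\mathcal S$ be the event that some iteration is successful. Consider the expected number, on $\mathcal E$, of successes $n\ge i$ with $q\ge e^{-t}$. By (11) and Fatou's lemma, it is at least $(p_0\kappa\Pr(\mathcal E)-o(1))t$. By Step 3, it is at most $\Pr(\mathcal E\cap\mathcal S)R(t)$. Therefore
$$p_0\kappa\Pr(\mathcal E)\le\Pr(\mathcal E\cap\mathcal S)/\bar\tau.$$
This shows that $\bar\tau<\infty$, and that $\Pr(\mathcal S\mid\mathcal F_i)\ge p_0\kappa\bar\tau>0$ for every $i$. By Lévy's zero–one law, $\Pr(\mathcal S)=1$. Since $\bar\tau<\infty$, there are almost surely infinitely many successes.

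*Step 5: the ergodic theorem.* Take $i=2$. The sequence $(Y_j)$ is stationary, since each term has law $\Pi$ and is a fixed function of the preceding one.

It is also ergodic. An invariant event is a function of $Y_j$ for every $j$, and $Y_j$ is independent of $\mathcal F_n$ when $j\ge n$. So the event is independent of every $\mathcal F_n$, and hence of itself.

For a continuous function $\chi$ on $\mathbb T$ put
$$B_j(\chi)=\int_{W_j\setminus W_{j+1}}\chi(\theta(x))\,\frac{dx}{\Delta(x)^2}.$$
The maximum of $f$ lies in $W_j$. Rescaling $W_j$ to $[0,1]$ preserves $dx/\Delta^2$, and it multiplies $H/\Delta^2$ by an integer power of $2$, which leaves $\theta$ unchanged. Thus $B_j(\chi)$ is a fixed function of $Y_j$.

Let $t_j=\sqrt{|W_j|}$, so that $\ln(1/t_j)\sim\bar\tau j/2$. The oscillation of $Y_j$ has finite mean, so it is at most $j$ for large $j$. Together with (12), this gives
$$\{\Delta>jt_j\}\subset[0,1]\setminus W_j\subset\{\Delta>t_j\}.$$
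By Lemma 2(a), both $J(jt_j)$ and $J(t_j)$ are asymptotic to $2\bar\tau j$. Birkhoff's theorem for nonnegative variables then gives $EB_1(1)=2\bar\tau<\infty$. We can therefore define a probability measure $\nu$ by
$$\int\chi\,d\nu=\frac{EB_1(\chi)}{2\bar\tau}.$$

For $t_{j+1}<t\le t_j$, the sets $\{\Delta>t\}$ and $[0,1]\setminus W_j$ differ by a set whose $\Delta^{-2}dx$-measure is at most $J(t_{j+1})-J(jt_j)=o(j)$. By Birkhoff's theorem again,
$$\int_{\{\Delta>t\}}\frac{\chi(\theta)}{\Delta^2}\,dx=2\bar\tau j\int\chi\,d\nu+o(j)=\Big(4\int\chi\,d\nu+o(1)\Big)\ln\frac1t.$$
This holds almost surely for a countable dense set of functions $\chi$, and hence for all of them. □
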